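# Optimal Distributed Tracking of the Intersection of Ellipsoids in High Dimension under Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of the $N$ nodes of a network of diameter $D$ observes a centered ellipsoid in $\mathbb R^n$, and every node must maintain an ellipsoid that contains their intersection. The input matrices have eigenvalues in $[1,\kappa]$ and change by a factor of at most $e^{\varepsilon}$ per step. We determine how closely the log-determinant outer Löwner–John program can be tracked with $b$-bit messages in high dimension. With $\eta=\varepsilon D$, the minimax error is

$$\Theta\big(\min\{\eta^{2/3},\ \kappa^{1/4}\eta^{3/4}\}\big).$$

This holds for $D,\kappa\ge3$, small $\eta$, $n\gtrsim\eta^{-1}\log N$, $b$ at least a fixed polynomial in $n$ and $\log(\kappa/\varepsilon)$, and $b\varepsilon^{-3}\lesssim N\le b^{O(1)}$. The lower bound allows arbitrary encodings, memory and randomization, so the linear error of scalar max-consensus is unattainable in this regime. The upper bound extends to every dimension and every connected network at the cost of a factor $O(\log N)$. It rests on a new convergence result: reweighted sampling reduces the log-volume error as $O(t^{-2}\log^2N)$ in $t$ rounds, whatever the dimension and conditioning.

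**Index Terms:** Communication complexity, consensus, distributed optimization, ellipsoidal methods.

## I. Introduction

Ellipsoids are a standard way to carry uncertainty through a control system. They describe error covariances, safe regions and sets of states compatible with a measurement. When several agents hold one ellipsoid each, their joint knowledge is the intersection. The outer Löwner–John program, known in estimation as covariance intersection [2], replaces this intersection by one enclosing ellipsoid.

Sebastián, Aldana-López, Aragüés, Montijano and Sagüés [1] posed the problem of tracking that ellipsoid over a network while the inputs move. Their recursion always encloses the intersection, but its accuracy guarantee is qualitative. How small the error can be was left open. In dimension one the problem is dynamic max-consensus, whose error is proportional to the product $\eta$ of input speed and network diameter [3]. The same holds in any dimension if every input can be relayed to every node.

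We show that this linear law fails in high dimension when the links cannot relay all inputs, and we find the law that replaces it. For the volume criterion (Sec. III), and in the regime stated in the abstract, the optimal error has order

$$\rho_\kappa(\eta):=\min\{\eta^{2/3},\ \kappa^{1/4}\eta^{3/4}\}.$$

The exponent is $3/4$ for well-conditioned inputs. Conditioning stops mattering at $\kappa=\eta^{-1/3}$, beyond which the exponent is $2/3$.

One randomized algorithm attains both rates (Sec. IV). We analyze it through matrix logarithms, where the Golden–Thompson inequality removes the dependence on conditioning (Sec. V). The lower bound hides a pointer-chasing problem in slowly moving ellipsoids (Sec. VI). We then give consequences for sensor fusion and optimal design (Sec. VII), and show that the recursion of [1] has error at least of order $\eta^{1/2}$ already on two nodes (Sec. VIII).

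## II. Related Work

The closest work is [1], which followed a continuous-time method for constant inputs [4]. Constraints consensus [5] solves static problems of this kind in finite time. None of these works gives the optimal error for moving inputs.

The sampling and reweighting in our algorithm are due to Clarkson [6]. Large weight multipliers and distributed implementations appear in Assadi, Karpov and Zhang [7], and Lemma 2 uses the sampling argument of Gärtner and Welzl [8]. These ideas give exact termination in $O(n^2\log N)$ rounds, and we claim no novelty for that part. Assadi [9] showed that a scheme of this type converges at a dimension-free rate $O(t^{-1}\log N)$ for matchings.

For log-determinant problems, the best rate we know that is free of both dimension and conditioning is $O(t^{-1}\log N)$. It is attained by multiplicative iterations [10], [11], which also underlie multipass streaming algorithms [12]. Our rate is its square. Our second rate, $O(\kappa t^{-3}\log^3N)$, has the exponent suggested by ball-oracle acceleration [13], [14] and by recent algorithms for matrix games [15]. Its proof is different and uses no momentum.

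The lower bounds of [13], [16] concern oracle models, and the multiround bounds of [17] restrict the operations of the machines. The communication bound of [7] allows arbitrary encodings, but gives only a constant number of rounds when $N$ is polynomial in the message length. We use pointer chasing, following the information arguments of Nisan and Wigderson [18] and Yehudayoff [19]. Its use for network lower bounds goes back at least to [20]. Tracking adds a difficulty: a hard input can only be installed slowly, while the algorithm watches and communicates.

## III. Problem Statement

**Notation.** For symmetric $n\times n$ matrices, put $\langle X,Y\rangle=\operatorname{tr}(XY)/n$ and $|X|^2=\langle X,X\rangle$. Their space has dimension $d=n(n+1)/2$. The positive part of $X$ is $X_+$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

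The network is connected and undirected, with $N\ge2$ nodes and diameter $D$. At step $k$, node $i$ observes a positive definite matrix $A_i[k]=P_i[k]^{-1}$. It represents the ellipsoid $\mathcal E(A_i[k])$, where $\mathcal E(A)=\{y:y^\top Ay\le1\}$. Input trajectories are fixed in advance.

**Assumption 1.** $I\preceq A_i[k]\preceq\kappa I$ for all $i,k$.

**Assumption 2.** $e^{-\varepsilon}A_i[k]\preceq A_i[k+1]\preceq e^{\varepsilon}A_i[k]$ for all $i,k$, where $0<\varepsilon\le1$.

Up to scaling, these are the boundedness and variation conditions of [1]. We write $\eta=\varepsilon D$. With $f(Q)=-\frac1n\log\det Q$, the target is

$$Q^*[k]=\arg\min_{Q\in\mathcal C^*[k]}f(Q),\qquad \mathcal C^*[k]=\Big\{Q:\ 0\preceq Q\preceq\sum_j\lambda_jA_j[k]\text{ for some }\lambda\ge0,\ \sum_j\lambda_j\le1\Big\}.$$

Since $f$ is strictly decreasing, $Q^*[k]$ lies in the convex hull of the inputs.

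At step $k$, node $i$ outputs a matrix $Q_i[k]\succeq0$ and sends $b$ bits to each neighbor. These bits arrive at step $k+1$. Local computation and memory are unrestricted, and the nodes know the graph and all parameters. The error is

$$e_i[k]=f(Q_i[k])-f(Q^*[k])=\frac2n\log\frac{\operatorname{vol}\mathcal E(Q_i[k])}{\operatorname{vol}\mathcal E(Q^*[k])}.$$

An algorithm is **safe** if $\mathcal E(Q_i[k])\supseteq\bigcap_j\mathcal E(A_j[k])$ for all $i,k$, all admissible inputs and all random choices. The robustness property $Q_i[k]\in\mathcal C^*[k]$ of [1] implies safety. Our algorithm is robust, while our lower bound assumes only safety.

## IV. Distributed Outer Ellipsoid Computation by Reweighted Sampling

Fix an integer $W\ge2$ and a failure probability $\beta\in(0,1)$, and set

$$L=\left\lceil\frac{\log(eN/\beta)}{\log W}\right\rceil .$$

The algorithm runs in consecutive epochs of $t$ rounds, and draws $M=Wdt$ samples per round.

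**Algorithm 1** (one epoch, starting at step $k_0$).

1. Each node rounds its current input to a matrix $A_i$ with $(1-\varepsilon/2)A_i[k_0]\preceq A_i\preceq A_i[k_0]$. It sets its weight to $\omega_i=1$.
2. For $r=1,\dots,t$:
   - The network draws $M$ independent indices with probabilities proportional to the weights, and broadcasts their matrices.
   - Every node computes the minimizer $X_r$ of $f$ over the convex hull of these matrices and $X_1,\dots,X_{r-1}$.
   - Node $i$ is *violated* if $\langle A_i,X_r^{-1}\rangle>1$. In that case it multiplies $\omega_i$ by $W$.
3. Throughout the next epoch, every node outputs $Q_i[k]=e^{-\varepsilon(k-k_0)}X_t$.

During the first epoch, node $i$ outputs $A_i[k]$.

A round takes $2D$ steps on a breadth-first spanning tree. Each node sends its parent the total weight of its subtree and $M$ independent samples from that subtree. To fill a sample slot, it selects itself or a child's subtree in proportion to weight, and copies its own matrix or that child's slot. The root then broadcasts its $M$ samples.

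**Theorem 1.** Let Assumptions 1 and 2 hold, suppose $L\eta\le1$, and take

$$t=2L\left\lceil\min\{(L\eta)^{-1/3},\ (\kappa/(L\eta))^{1/4},\ d\}\right\rceil. \tag{1}$$

On every connected network, Algorithm 1 has the following properties.

1. *(Robustness)* $Q_i[k]\in\mathcal C^*[k]$ for all $i,k$ and all random choices.
2. *(Communication)* A message holds at most $M$ matrices and one integer, and takes $O(WLn^6\log(2n\kappa/\varepsilon))$ bits.
3. *(Tracking)* For each $k\ge2Dt$, with probability at least $1-\beta$,
$$\max_i e_i[k]\le C\min\{\rho_\kappa(L\eta),\ n^2L\eta\}.$$
4. *(Constant inputs)* Run one epoch without rounding, with any $t\ge2L$ in place of (1). Under Assumption 1 alone, with probability at least $1-\beta$,
$$f(X_t)-f(Q^*)\le C\min\{(L/t)^2,\ \kappa(L/t)^3\},$$
and $X_t=Q^*$ if $t>dL$.

For the converse, let $\mathcal G_{N,D}$ consist of two hubs joined by a path of $D-2$ edges. The other nodes are leaves, divided as evenly as possible between the hubs.

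**Theorem 2.** Let $D\ge3$ and $\kappa\ge3$. Consider any safe algorithm with $b$-bit messages on $\mathcal G_{N,D}$, possibly using shared randomness.

1. *(Tracking)* Suppose $\eta\le10^{-3}$, $N\ge Cb\varepsilon^{-3}$ and $n\ge C\eta^{-1}\log N$. For every sufficiently large $k$, there are diagonal inputs satisfying Assumptions 1 and 2, and a node $i$, such that
$$\Pr\{e_i[k]\ge c\,\rho_\kappa(\eta)\}\ge1/3.$$
2. *(Constant inputs)* Suppose $k\ge D$, $N\ge Cbk^5$ and $n\ge C(k/D)^3\log N$. There are constant diagonal inputs satisfying Assumption 1, and a node $i$, such that
$$\Pr\big\{e_i[k]\ge c\min\{(D/k)^2,\ \kappa(D/k)^3\}\big\}\ge1/3.$$

Define the *minimax error* as the infimum of the bounds that a safe $b$-bit algorithm can guarantee with probability $3/4$. The guarantee must hold at each node and each sufficiently late step, uniformly over admissible inputs and networks with $N$ nodes and diameter $D$.

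**Corollary 1.** Let $a\ge2$, $D,\kappa\ge3$ and $\eta\le10^{-3}/a$. Suppose

$$n\ge C\eta^{-1}\log N,\qquad b\ge Ca^2n^{12}\log^2(2n\kappa/\varepsilon),\qquad Cb\varepsilon^{-3}\le N\le b^a.$$

Then the minimax error lies between $c\,\rho_\kappa(\eta)$ and $Ca\,\rho_\kappa(\eta)$.

*Proof.* Take $W=\lceil\sqrt b\,\rceil$ and $\beta=1/4$. Then $L\le3a$, the messages of Theorem 1 fit in $b$ bits, and $\rho_\kappa(L\eta)\le L\rho_\kappa(\eta)$. The lower bound is Theorem 2. ∎

For fixed $\varepsilon,D,\kappa$, the three displayed conditions hold with $b=n^{13}$, $N=b^2$ and $n$ large. The choice $W=2$ uses shorter messages and loses at most a factor $O(\log N)$.

**Remark 1.** Both high dimension and limited bandwidth are needed for the lower bound. For fixed $n$ and $N$, Theorem 1 gives an error linear in $\eta$. With unlimited messages, every node can use all the matrices $e^{-\eta}A_j[k-D]$ and obtain error at most $2\eta$.

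**Remark 2.** Algorithm 1 restarts in every epoch. In the regime of Corollary 1, no use of earlier computations can improve the worst-case error by more than a factor $O(a)$.

## V. Convergence Analysis

We first bound how often a node is violated. We then derive the convergence rate within an epoch, and finally account for the motion of the inputs.

### A. Auxiliary results

The arithmetic–geometric mean inequality, applied to the eigenvalues of $X^{-1}Q$, gives

$$f(X)-f(Q)\le\log\langle Q,X^{-1}\rangle\qquad(X,Q\succ0). \tag{2}$$

We also use two facts from [21]. Inversion is order reversing and operator convex on positive definite matrices. The Golden–Thompson inequality states that $\operatorname{tr}e^{H+K}\le\operatorname{tr}(e^He^K)$ for symmetric $H,K$.

**Lemma 1.** Let $\mathcal S$ be a finite set of positive semidefinite matrices whose convex hull contains a positive definite matrix. Then $f$ has a unique minimizer $X$ on this hull, and $\langle A,X^{-1}\rangle\le1$ for all $A\in\mathcal S$. Equality holds for every matrix that has positive weight in a convex representation of $X$. Some representation uses at most $d$ matrices.

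*Proof.* Existence and uniqueness follow from compactness and strict convexity. The derivative of $f$ at $X$ in direction $A-X$ is $1-\langle A,X^{-1}\rangle$, and it must be nonnegative. The weighted average of these derivatives in any representation of $X$ is zero, which gives the equalities. The matrices used therefore lie in an affine space of dimension $d-1$, and Carathéodory's theorem applies. ∎

**Lemma 2.** With probability at least $1-\beta$, every node is violated in at most $L$ rounds of an epoch.

*Proof.* Condition on the history before round $r$, and draw $M+1$ samples instead of $M$. By Lemma 1, the resulting minimizer can be represented using at most $d$ sample positions. Deleting any other position leaves the minimizer unchanged, and the deleted sample does not violate it. By symmetry, the last sample violates the minimizer for the first $M$ with probability at most $d/(M+1)$.

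This probability is the expected fraction of the total weight held by the nodes violated in round $r$. The expected total weight after $t$ rounds is therefore at most $N(1+Wd/M)^t\le eN$. A node violated more than $L$ times has weight greater than $eN/\beta$. Markov's inequality finishes the proof. ∎

### B. Constant inputs

Fix inputs $A_i$ with optimum $Q^*$, and assume the event of Lemma 2. The rest of this subsection is deterministic. Put

$$g_r=f(X_r)-f(Q^*).$$

These numbers are nonnegative and nonincreasing. Choose a representation $Q^*=\sum_{i\in\mathcal B}\lambda_iA_i$ with positive weights and $|\mathcal B|\le d$. Let $m_r$ be the sum of $\lambda_i$ over the nodes of $\mathcal B$ violated in round $r$. Then

$$\sum_{r=1}^t m_r\le L. \tag{3}$$

**Lemma 3.** $g_{2L}\le\log2$.

*Proof.* Let $\bar X$ be the average of $X_1,\dots,X_{2L}$. For a node $i$, choose a set $R$ of $L$ of these rounds in which it is not violated. Then

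$$\bar X^{-1}\preceq2\Big(\frac1L\sum_{r\in R}X_r\Big)^{-1}\preceq\frac2L\sum_{r\in R}X_r^{-1}.$$

Hence $\langle A_i,\bar X^{-1}\rangle\le2$ for every $i$, and so $\langle Q^*,\bar X^{-1}\rangle\le2$. The matrix $\bar X$ is feasible in round $2L$, and (2) gives the claim. ∎

The next lemma is the main estimate. A node violated now was not violated in many recent rounds, so recent progress limits the size of its violation.

**Lemma 4.** For $2L<s\le t$, let $\delta_s=g_{s-2L}-g_s$. Then

$$g_s\le\min\big\{2\sqrt{m_s\delta_s},\ \ m_s\sqrt{2\kappa\delta_s}\big\}.$$

*Proof.* Write $\tilde X=(Q^*)^{-1/2}X(Q^*)^{-1/2}$ for any matrix $X$, and let $H_r=-\log\tilde X_r$. By Lemma 1 and the definitions,

$$\sum_{i\in\mathcal B}\lambda_i\tilde A_i=I,\qquad\langle\tilde A_i,I\rangle=1\quad(i\in\mathcal B),\qquad g_r=\langle I,H_r\rangle. \tag{4}$$

For $i\in\mathcal B$, put $u_i(r)=\langle\tilde A_i,H_r\rangle$, so that $g_r=\sum_i\lambda_iu_i(r)$. Since $H_r\preceq e^{H_r}-I$,

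$$u_i(r)\le\langle A_i,X_r^{-1}\rangle-1.$$

In particular, $u_i(r)\le0$ when $i$ is not violated in round $r$.

For $s-2L\le r<s$, let $\Delta_r=H_s-H_r$. The matrix $X_r$ is feasible in round $s$. Golden–Thompson and Lemma 1 therefore give

$$\langle I,e^{\Delta_r}\rangle\le\langle e^{H_s},e^{-H_r}\rangle=\langle X_s^{-1},X_r\rangle\le1.$$

Apply $x_+^2/2\le e^x-1-x$ to the eigenvalues of $\Delta_r$. This yields

$$|(\Delta_r)_+|^2\le2\langle I,e^{\Delta_r}-I-\Delta_r\rangle\le2(g_r-g_s)\le2\delta_s. \tag{5}$$

Each $i\in\mathcal B$ is not violated in at least $L$ of these $2L$ rounds. For every such round $r$,

$$u_i(s)\le\langle\tilde A_i,\Delta_r\rangle\le\langle\tilde A_i,(\Delta_r)_+\rangle. \tag{6}$$

Cauchy–Schwarz and (4) give $\langle\tilde A_i,Z\rangle^2\le\langle\tilde A_i,Z^2\rangle$ for symmetric $Z$. Averaging over those rounds, and adding the nonnegative terms for the others, we obtain

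$$(u_i(s)_+)^2\le\frac1L\sum_{r=s-2L}^{s-1}\big\langle\tilde A_i,((\Delta_r)_+)^2\big\rangle.$$

Multiply by $\lambda_i$ and sum over $i$. By (4) and (5),

$$\sum_i\lambda_i(u_i(s)_+)^2\le4\delta_s.$$

The nodes with $u_i(s)>0$ have total $\lambda$-weight at most $m_s$. Cauchy–Schwarz now gives the first bound.

For the second, $Q^*\succeq I$ implies $\tilde A_i\preceq\kappa I$, so $|\tilde A_i|^2\le\kappa\langle\tilde A_i,I\rangle=\kappa$. By (5) and (6), $u_i(s)\le\sqrt{2\kappa\delta_s}$. Summing over the violated nodes with weights $\lambda_i$ completes the proof. ∎

**Proof of Theorem 1, item 4.** Put $\varphi(\tau)=\min\{(L/\tau)^2,\kappa(L/\tau)^3\}$. Let $4L\le\tau\le t/2$ be an integer with $g_\tau>0$.

There are at least $\tau/2$ rounds $s$ with $\tau+2L<s\le2\tau$. Over these rounds, $\sum m_s\le L$ by (3). Also $\sum\delta_s\le2Lg_\tau$, because each decrement of $g$ after round $\tau$ is counted at most $2L$ times. Some such $s$ therefore satisfies

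$$\frac{m_s}{L}+\frac{\delta_s}{2Lg_\tau}\le\frac4\tau.$$

For this round, $m_s\le4L/\tau$ and $\delta_s\le8Lg_\tau/\tau$. Lemma 4 and monotonicity give

$$g_{2\tau}\le16\sqrt{\varphi(\tau)\,g_\tau}. \tag{7}$$

This also holds when $g_\tau=0$.

By Lemma 3, $g_\tau\le2^{14}\varphi(\tau)$ for $\tau=2L$ and $\tau=4L$. Since $\varphi(\tau)\le8\varphi(2\tau)$, inequality (7) carries this bound from $\tau$ to $2\tau$. Monotonicity then gives $g_t\le2^{17}\varphi(t)$ for every $t\ge2L$.

Finally, if no node of $\mathcal B$ is violated in round $r$, then $g_r=0$ by (2). At most $dL$ rounds have a violated node in $\mathcal B$. Hence $X_t=Q^*$ when $t>dL$. ∎

### C. Dynamic inputs

We now prove the remaining items of Theorem 1.

**Item 1.** The matrix $X_t$ is a convex combination of the rounded inputs. By Assumption 2, $e^{-\varepsilon(k-k_0)}A_j\preceq A_j[k]$ for every $j$. The output therefore belongs to $\mathcal C^*[k]$, as does the output of the first epoch.

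**Item 2.** Round the entries of $(1-\varepsilon/4)A_i[k_0]$ symmetrically to within $\varepsilon/(4n)$. The perturbation has operator norm at most $\varepsilon/4$. Since $A_i[k_0]\succeq I$, the result meets the requirement of step 1, with $O(\log(2n\kappa/\varepsilon))$ bits per entry. By (1), $t\le2dL$ and $M\le2WLd^2$. The transmitted weight is at most $NW^t$. The bound follows.

**Item 3.** Let $k_0$ be the start of the last completed epoch, so that $k-k_0<4Dt$. Rounding raises the optimal value by at most $\varepsilon$. Discounting raises $f$ by $\varepsilon(k-k_0)$, and the motion of the inputs lowers the optimal value by at most the same amount. Thus

$$e_i[k]\le g_t+9\eta t,$$

where $g_t$ refers to the rounded inputs. After scaling, these satisfy Assumption 1 with $2\kappa$ in place of $\kappa$.

Let $x=L\eta$, and let $\tau\ge1$ be the minimum in (1). Then $\eta t\le4x\tau$ and $x\tau=\min\{\rho_\kappa(x),dx\}$. Apply item 4. If $\tau=d$, then $g_t=0$. If $\tau=x^{-1/3}$, then $g_t\le C\tau^{-2}=Cx\tau$. If $\tau=(\kappa/x)^{1/4}$, then $g_t\le C\kappa\tau^{-3}=Cx\tau$. ∎

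## VI. Lower Bound Analysis

We first give a communication lemma and encode its input in ellipsoids. We then treat constant inputs and, last, moving inputs.

### A. Auxiliary results

Write $[w]=\{1,\dots,w\}$. Let $\pi_1,\dots,\pi_T:[w]\to[w]$, $\pi_{T+1}:[w]\to\{0,1\}$ and $p_0\in[w]$ be independent and uniform. Define $p_j=\pi_j(p_{j-1})$, so that $p_{T+1}$ is a bit. Alice holds the tables with odd index and Bob holds those with even index.

The players first converse for any number of rounds without knowing $p_0$. Then $p_0$ is announced, and $T$ rounds follow in which both speak simultaneously. Message lengths are fixed in advance and total at most $B$ bits, including the preliminary conversation. Shared randomness independent of the inputs is allowed.

**Lemma 5.** If $w\ge200T^2(B+T\log w)$, the player who does not hold $\pi_{T+1}$ guesses $p_{T+1}$ correctly with probability at most $0.6$.

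*Proof.* Fix the shared randomness. After round $j$, let the owner of $\pi_j$ announce $p_j$ for free. Let $F_j$ consist of the preliminary conversation, the first $j-1$ rounds, and $p_0,\dots,p_{j-1}$. Fixing a transcript restricts each player's input separately, so their inputs are independent given $F_j$.

Let $\theta_j$ be the expected total variation distance between the law of $p_j$ given $F_j$ and the uniform law. Put $H=B+T\log w$ and $\alpha=\sqrt{H/(2w)}$.

Suppose a random variable $Z$ has entropy at most $H$. The entries of a table are independent, so their mutual informations with $Z$ sum to at most $H$. Pinsker's and Jensen's inequalities give

$$\frac1w\sum_p\mathbb E\,\mathrm{TV}\big(\mathrm{law}(\pi_j(p)\mid Z),\ \mathrm{uniform}\big)\le\alpha. \tag{8}$$

Since $p_0$ is independent of the tables and the preliminary conversation, $\theta_1\le\alpha$.

For $j\le T$, suppose Alice owns $\pi_j$. The other case is symmetric. Let $Z$ consist of $F_j$ and Bob's message in round $j$. Its entropy is at most $H$. Given $Z$, Bob's tables are independent of Alice's message and $p_j$. Moreover, the law of $p_j$ given $Z$ equals its law given $F_j$.

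Let $v_Z(p)\in[0,1]$ be the distance in (8) for $\pi_{j+1}(p)$. The preceding facts give

$$\theta_{j+1}=\mathbb E\,v_Z(p_j)\le\theta_j+\frac1w\sum_p\mathbb E\,v_Z(p)\le\theta_j+\alpha.$$

Hence $\theta_{T+1}\le(T+1)\alpha\le0.1$. Given $F_{T+1}$, the bit $p_{T+1}$ is independent of the guessing player's input. The guess is therefore correct with probability at most $1/2+\theta_{T+1}$. ∎

We now encode the tables. Let $h$ be a positive integer dividing $T$, and let $\zeta>0$ satisfy

$$T^3\zeta\le h/1000. \tag{9}$$

In particular, $\zeta\le10^{-3}$. Assume for now that $2h$ divides $n$.

Split the coordinates into $h$ equal groups, and each group into pairs. For $0\le j\le T$, let $\chi_j$ be the diagonal indicator matrix of group $j\bmod h$. For $p\in[w]$, let $\sigma_{j,p}$ be a diagonal matrix that vanishes outside this group and equals $\pm(1,-1)$ on each of its pairs. All signs are independent and uniform. Define

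$$\begin{aligned}
S_p&=I+\frac h{4T}\sigma_{0,p},\qquad R_p=I-\frac h{4T}\sigma_{T,p},\\
K_{j,p}&=\frac12I+\frac h4\big(\chi_{j-1}-\sigma_{j-1,p}+\chi_j+\sigma_{j,\pi_j(p)}\big)\qquad(1\le j\le T).
\end{aligned}$$

Each of these matrices has inner product $1$ with $I$. The *hard family* consists of:

- $e^\zeta S_{p_0}$, and $S_p$ for $p\ne p_0$;
- all the matrices $K_{j,p}$;
- $R_p$ for each $p$ with $\pi_{T+1}(p)=1$;
- any number of copies of $I$.

All diagonal entries lie in $[1/2,h+1/2]$. After doubling, the family satisfies Assumption 1 whenever $2h+1\le\kappa$. Common scaling does not affect errors, so we omit this factor.

**Lemma 6.** Let $w\ge2$ and $n\ge CT^3\log(Tw)$, and fix the tables and $p_0$.

1. If $p_{T+1}=1$, the optimum for the hard family satisfies $-f(Q^*)\ge\zeta/5$.
2. If $p_{T+1}=0$, then with probability at least $0.99$ over the signs, every ellipsoid $\mathcal E(Q)$ containing the intersection satisfies $-f(Q)\le\zeta/10$.

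*Proof.* Along the pointer path the signs telescope, and the indicators cover all groups equally often. Hence

$$S_{p_0}+\frac1T\sum_{j=1}^TK_{j,p_{j-1}}+R_{p_T}=3I.$$

If $p_{T+1}=1$, the convex hull of the family contains

$$I+\tfrac13(e^\zeta-1)S_{p_0}\succeq(1+\zeta/4)I.$$

This proves item 1.

For item 2, put $U=\sum_{j=0}^T\sigma_{j,p_j}$ and $x=1/(100T)$. Conditional on $\sigma_{j,p}$, the quantity $h\langle U,\sigma_{j,p}\rangle-\mathbf 1\{p=p_j\}$ is a sum of at most $nT/h^2$ independent symmetric terms $\pm2h/n$. By Hoeffding's inequality, its absolute value exceeds $x$ with probability at most $2e^{-nx^2/(8T)}$. A union bound shows that, with probability at least $0.99$,

$$\big|h\langle U,\sigma_{j,p}\rangle-\mathbf 1\{p=p_j\}\big|\le x\qquad\text{for all }j,p. \tag{10}$$

Assume (10), and set $Y=I-4T\zeta U$. The matrix $U$ is orthogonal to $I$ and to every $\chi_j$. Since $p=p_{j-1}$ implies $\pi_j(p)=p_j$,

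$$\langle Y,K_{j,p}\rangle\le1-T\zeta\big(\mathbf 1\{\pi_j(p)=p_j\}-\mathbf 1\{p=p_{j-1}\}-2x\big)\le1+\zeta/50.$$

Likewise, $\langle Y,S_p\rangle\le1+\zeta x$ for $p\ne p_0$, and $\langle Y,R_p\rangle\le1+\zeta x$ for $p\ne p_T$. Also $\langle Y,I\rangle=1$, and

$$\langle Y,e^\zeta S_{p_0}\rangle\le e^\zeta(1-\zeta+\zeta x)\le e^{\zeta x}.$$

The matrix $R_{p_T}$ is absent. Thus $\langle Y,A\rangle\le\gamma:=1+\zeta/50$ for every member $A$ of the family.

The entries of $U$ have absolute value at most $2T/h$. By (9), those of $4T\zeta U$ have absolute value at most $1/2$, so $Y\succ0$. By (10), $|U|^2\le(T+1)(1+x)/h\le3T/h$. Using $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we obtain

$$f(Y)\le16T^2\zeta^2|U|^2\le48T^3\zeta^2/h\le\zeta/20.$$

Every vector with coordinates $y_l=\pm\sqrt{Y_{ll}/(n\gamma)}$ lies in all the input ellipsoids. If $\mathcal E(Q)$ contains these vectors, averaging $y^\top Qy\le1$ over their signs gives $\langle Y,Q\rangle\le\gamma$. For $Q\succ0$, inequality (2) yields

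$$-f(Q)\le f(Y)+\log\gamma\le\zeta/10.$$

For singular $Q$ the claim is immediate. ∎

If $2h$ does not divide $n$, use the first $n'=2h\lfloor n/(2h)\rfloor\ge n/2$ coordinates. Put $1$ in the remaining diagonal entries of all inputs and of $Y$. Both thresholds in Lemma 6 are then multiplied by $n'/n$. This affects only the constant $c$, so we continue to assume divisibility.

### B. Constant inputs

Place the hard family on $\mathcal G_{N,D}$, with one hub for Alice and one for Bob. The matrices $S_p$ sit at Alice's leaves. Each $K_{j,p}$ sits at a leaf of the owner of $\pi_j$. The owner of $\pi_{T+1}$ has a further leaf for each $p$, holding $R_p$ or $I$ according to that table. Every other node holds $I$. This is possible if

$$N\ge2(T+2)w+D. \tag{11}$$

Treat the signs and the algorithm's random bits as shared randomness. Each player simulates their own hub and leaves, and reports the messages that the hub sends into the path. Both can simulate the interior of the path.

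The path has $\ell=D-2\ge D/3$ edges. What one hub sends at step $k$ therefore depends on the other hub's messages only through step $k-\ell$. Consequently, **one simultaneous round simulates $\ell$ network steps**.

Suppose the players reach step $k$ within the limits of Lemma 5, and the inputs at that step form the hard family. Let $i$ be the hub of the player who does not hold $\pi_{T+1}$. That player guesses $1$ exactly when $-f(Q_i[k])>\zeta/10$. By safety and Lemma 6, a wrong guess requires either $e_i[k]\ge\zeta/10$ or the exceptional event in item 2 of that lemma. Lemma 5 gives

$$\Pr\{e_i[k]\ge\zeta/10\}\ge0.4-0.01>1/3. \tag{12}$$

By averaging, (12) holds for some fixed choice of tables, signs and $p_0$.

**Proof of Theorem 2, item 2.** Let $T_0=\lceil k/\ell\rceil$ and $h=\min\{\lfloor(\kappa-1)/2\rfloor,T_0\}$. Let $T$ be the least multiple of $h$ that is at least $T_0$. Then $T\le2T_0\le8k/D$, and

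$$\zeta:=\frac h{1000T^3}\ge c\min\{(D/k)^2,\ \kappa(D/k)^3\}.$$

Use the hard family from step zero. The messages sent before step $k$ can be exchanged in $T$ rounds, with $B\le2bk$. The choice $w=\lceil C_1bk^4\rceil$ satisfies Lemma 5 for a large absolute constant $C_1$. The hypotheses on $N$ and $n$ give (11) and the dimension condition of Lemma 6. Now apply (12). ∎

### C. Dynamic inputs

Installing the tables takes at least of order $1/\varepsilon$ steps, which would be ample time to follow any one chain of pointers. We therefore install all $w$ chains first. Only afterwards do we select one, by a small change in a single input.

**Proof of Theorem 2, item 1.** Put $\eta'=1000\eta\le1$ and

$$h=\min\big\{\lfloor(\kappa-1)/2\rfloor,\ \lfloor(\eta')^{-1/3}\rfloor\big\}.$$

Then $1\le h\le(h/\eta')^{1/4}$. Let $T$ be the largest multiple of $h$ not exceeding $(h/\eta')^{1/4}$, and set $\zeta=\varepsilon T\ell$. We have $T^3\zeta\le T^4\eta\le h/1000$, which is (9). Moreover,

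$$T^3\le1/\eta,\qquad\zeta\ge\eta T/3\ge c\,h^{1/4}\eta^{3/4}\ge c\,\rho_\kappa(\eta).$$

The trajectory has three stages.

1. All inputs equal $I$ until an arbitrary step $k_0$.
2. During the next $J=\lceil\varepsilon^{-1}\log(2h)\rceil$ steps, each leaf moves to its assigned matrix $A$ along $A^{j/J}$, $j=1,\dots,J$. Every start leaf moves to $S_p$, without the factor $e^\zeta$.
3. During the following $T\ell$ steps, the input $S_{p_0}$ is multiplied by $e^\varepsilon$ at each step. All inputs stay fixed afterwards.

The matrices are diagonal with entries in $[1/2,h+1/2]\subseteq[1/(2h),2h]$. After doubling, both assumptions therefore hold throughout. At step $k=k_0+J+T\ell$, the inputs form the hard family.

The players can simulate the first stage without communication. The second does not depend on $p_0$, so it is a preliminary conversation in the sense of Lemma 5. The third takes $T$ rounds after $p_0$ is announced. The total communication is

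$$B\le2b(J+1+T\ell)\le Cb\varepsilon^{-2}.$$

Thus $w=\lceil C_1T^2b\varepsilon^{-2}\rceil$ satisfies Lemma 5 for a large absolute constant $C_1$. Since $T^3\le1/\eta\le1/\varepsilon$ and $D\le1/\varepsilon$, the hypothesis on $N$ gives (11). Since $Tw\le N$, the hypothesis on $n$ gives the dimension condition of Lemma 6. Inequality (12) proves the claim at step $k$, and $k_0$ was arbitrary. ∎

## VII. Application: Distributed Fusion and Optimal Design

Suppose node $i$ holds an unbiased estimate $\hat x_i$ of a common vector, with error covariance $P_i=A_i^{-1}$ and unknown cross-correlations. Run one epoch without rounding, and attach $\hat x_i$ to every sampled copy of $A_i$. All nodes know a representation $X_t=\sum_j\lambda_jA_j$ in sampled matrices, so they can form

$$\hat x=X_t^{-1}\sum_j\lambda_jA_j\hat x_j.$$

This is a covariance intersection estimate, and its error covariance is at most $X_t^{-1}$ [2]. By Theorem 1, it comes within $\zeta\le1$ of the centralized value of $f$ in $O(DL\zeta^{-1/2})$ steps, with probability at least $1-\beta$.

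Changing to another linear fusion rule does not avoid Theorem 2, as long as the covariance bound is computed from the matrices alone.

**Proposition 1.** Let $\sum_iG_i=I$. If $Q^{-1}$ bounds the error covariance of $\sum_iG_i\hat x_i$ for all cross-correlations, then $\mathcal E(Q)\supseteq\bigcap_i\mathcal E(A_i)$.

*Proof.* If $y$ lies in the intersection, then $yy^\top\preceq P_i$ for all $i$. Let the errors be $\xi y+\nu_i$, where $\xi$ and the $\nu_i$ are independent centered Gaussians with variance $1$ and covariances $P_i-yy^\top$. The fused error has covariance at least $yy^\top$. Hence $yy^\top\preceq Q^{-1}$, which means $y^\top Qy\le1$. ∎

The bound $C(L/t)^2$ also applies to D-optimal design, where the $A_i$ may be singular but have a positive definite average $X_0$. Include $X_0$ in every hull. Lemmas 1–3 and the first bound of Lemma 4 then hold unchanged.

A round can be implemented in one pass over the data, because the weights can be recomputed from the stored iterates. With $W=2$ and fixed $\beta$, error $\zeta$ takes $O(\zeta^{-1/2}\log N)$ passes and storage for $O(n^2\zeta^{-1/2}\log N)$ matrices. The guarantee for multiplicative iterations [10]–[12] is $O(\zeta^{-1}\log N)$ passes. Those methods use less memory, and [10], [12] also control $\max_i\langle A_i,X^{-1}\rangle$, which is a stronger requirement than ours.

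## VIII. Illustrative Examples

We give two exact calculations for the recursion of [1] with the log-determinant criterion. It starts from $Q_i[0]=A_i[0]$. At step $k$, it minimizes $f$ over the convex hull of $A_i[k]$ and the matrices $e^{-\varepsilon}Q_j[k-1]$, where $j$ ranges over $i$ and its neighbors.

Write $(p,x)$ for $\operatorname{diag}(p+x,p-x)$, whose determinant is $p^2-x^2$. After doubling, both examples satisfy Assumption 1 with $\kappa=3$.

### A. Constant inputs

Use no discount, and take a path of four nodes with inputs

$$(1,\tfrac12),\quad(0.9,0),\quad(0.9,0),\quad(1,-\tfrac12).$$

The optimum is $(1,0)$. Every node can choose $(0.9,0)$ at the first step, so all estimates have determinant at least $0.81$ from then on.

An estimate with $p=1$ can combine only matrices with $p=1$. At the first step, a node sees at most one distinct such matrix, and its determinant is $3/4$. Hence all estimates have $p<1$ at that step. By induction, the same argument applies at every later step.

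The optimum is therefore never reached. The finite-time exactness stated in [1] fails for this example, which does not contradict asymptotic convergence.

### B. Dynamic case

Take two adjacent nodes with inputs $(1,\pm\frac12)$, and use the discount for a variation bound $\varepsilon\le1/100$. We show that the error exceeds $\sqrt\varepsilon/10$ infinitely often, although the inputs happen not to move.

By symmetry, the estimates are $(1-z_k,\pm x_k)$ with $z_k\ge0$. Their error is at least $\max\{z_k,x_k^2/2\}$. Suppose it is at most $\sqrt\varepsilon/10$ for all large $k$. Then $z_k\le\sqrt\varepsilon/10$ and $|x_k|\le1/4$.

Let $\theta_k$ be the weight that the first node gives to its own input. If $\theta_k=0$, optimality gives $x_k=0$. Otherwise, the equality in Lemma 1 reads

$$x_k(\tfrac12-x_k)=(1-z_k)z_k.$$

In both cases $0\le x_k\le4z_k$. The second coordinate of the update gives $\theta_k/2\le x_k+x_{k-1}$, so $\theta_k\le1.6\sqrt\varepsilon$. The first coordinate gives

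$$z_k=(1-\theta_k)\big(z_{k-1}+(1-z_{k-1})(1-e^{-\varepsilon})\big)\ge z_{k-1}+0.98\,\varepsilon-0.32\,\varepsilon.$$

This contradicts the boundedness of $z_k$. The worst-case error of that recursion is thus at least of order $\eta^{1/2}$.

## IX. Conclusions

For the log-determinant criterion, in the high-dimensional and bandwidth-limited regime of Corollary 1, the optimal error for safely tracking the outer Löwner–John ellipsoid has order $\min\{(\varepsilon D)^{2/3},\kappa^{1/4}(\varepsilon D)^{3/4}\}$. Reweighted sampling attains it. No encoding or use of past information improves the order, even for axis-aligned ellipsoids.

Two questions remain open here: the optimal error in dimensions below $(\varepsilon D)^{-1}\log N$, and whether the upper bound can be attained with a single matrix per message.
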